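\documentclass{llncs}

\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\pto}{\rightharpoonup}
\newcommand{\ito}{\rightarrowtail}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\oL}{\overline{L}}
\newcommand{\oR}{\overline{R}}
\newcommand{\Gk}{\mathcal{G}_k}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\pb}{\mathit{pb}}
\spnewtheorem{procedure}{Procedure}{\bfseries}{\rmfamily}

\title{A Short Correctness Proof of the Backward Search for Graph
Transformation Systems with Whole Neighbourhood Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main result of Delzanno and St\"uckrath on graph
transformation systems with universally quantified rules. Their backward step
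computes a finite predecessor basis for the subgraph ordering. Given a bound on
the length of undirected paths, their backward search terminates and
over-approximates the graphs from which a target can be covered without
exceeding the bound. Without a bound it over-approximates general coverability,
but need not terminate. Our proof restricts a single forward rewriting step to
the part that the target graph depends on. Beyond the standard construction of
pushouts it uses only Ding's well-quasi-ordering theorem in its hypergraph
form, which yields termination as in the original proof.
\end{abstract}

\section{Introduction}\label{sec:introduction}
In many distributed algorithms a process inspects or updates all of its links
in one step. An ordinary graph rewriting rule cannot express this, because its
left-hand side has a fixed size. Delzanno and St\"uckrath \cite{DS14} therefore
equip rules with patterns that are copied until they cover the neighbourhood of
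certain nodes. One such rule stands for infinitely many ordinary rules, its
instantiations.

The main result of \cite{DS14} concerns a backward search for these systems.
Each step of the search computes a finite basis for the upward closure of the
predecessors of all graphs containing a given graph $G$. If undirected paths
are bounded by a number $k$, the search terminates, and its result represents
every graph from which an error can be covered within this bound. The published
proof compares the backward steps of consecutive instantiations by a series of
diagram arguments. It then applies a general framework for well-structured
graph transformation \cite{KS14} and a construction of pushout complements
developed for the minor ordering \cite{JK08}.

We prove the same result, for the same rules and the same procedure, by looking
at one forward step. Suppose that $H$ is rewritten to a graph containing $G$.
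The copies of the patterns produce disjoint parts of the result, so at most
$|G|$ of them contribute to $G$, where $|G|$ counts nodes and edges. Keep these
copies, the fixed part of the rule and the preimage of $G$, and discard the
rest of $H$. What remains is one of the graphs that the backward step returns.
This one construction gives the bound on instantiations and the completeness of
the backward step together.

We state four lemmas in the main text and derive the result from them in
Section~\ref{sec:procedure}. The lemmas are proved in
Appendices~\ref{app:pushouts} and~\ref{app:proofs}. The definitions and
procedures are those of \cite{DS14}, in slightly different notation.

\section{Preliminaries}\label{sec:preliminaries}
We treat graphs as sets of nodes and edges, and rename elements freely so that
total injective morphisms become inclusions.

\paragraph{Hypergraph}
Fix a finite set $\Lambda$ of labels, each with an arity, which may be zero. A
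\emph{graph} $G$ has finitely many nodes $V_G$ and edges $E_G$. Each edge has a
label and is attached to a sequence of nodes whose length is the arity of the
label; it is \emph{incident} to these nodes. We identify $G$ with the disjoint
union of $V_G$ and $E_G$. An \emph{undirected path} of length $n$ is a
repetition-free sequence $v_0,e_1,v_1,\dots,e_n,v_n$ in which the edge $e_i$ is
incident to the nodes $v_{i-1}$ and $v_i$.

A \emph{subgraph} is a subset that contains all nodes of each of its edges. A
\emph{morphism} $f\colon X\pto Y$ maps a subgraph $\dom f$ of $X$ into $Y$,
nodes to nodes and edges to edges, and preserves labels and attachments. It is
\emph{total} if $\dom f=X$. The arrow $\ito$ marks total injective morphisms.
Unions, intersections and preimages of subgraphs are subgraphs. We write
$H=X+C$ if $X$ is a subgraph of $H$ and $C=H\setminus X$. Edges of $C$ may be
incident to nodes of $X$.

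\paragraph{Pushout}
The \emph{pushout} of $\varphi\colon G_0\pto G_1$ and $\psi\colon G_0\pto G_2$
is unique up to isomorphism and has the following standard construction
\cite{handbook}. In the disjoint union of $G_1$ and $G_2$, identify
$\varphi(x)$ with $\psi(x)$ whenever both are defined. Whenever just one of
them is defined, discard its class. Finally discard all edges that have lost a
node. The morphisms from $G_1$ and $G_2$ send each element to its class, if the
class remains.

Let $f\colon X\pto Y$ and $m'\colon Y\ito G$. A \emph{pushout complement} of
$f$ and $m'$ is a graph $H$ with a morphism $m\colon X\ito H$ such that $G$,
together with $m'$ and some morphism $H\pto G$, is the pushout of $f$ and $m$.
As in the backward step of \cite{DS14}, only total injective $m$ are admitted.
The complement is \emph{minimal} if no proper subgraph of $H$ is a pushout
complement of $f$ and $m'$.

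Every pushout in this paper is taken along an inclusion, and has the following
form.

\begin{lemma}\label{lem:pushout}
Let $f\colon X\pto Y$ and $H=X+C$. Let $C^f$ be $C$ without the edges incident
to a node of $X\setminus\dom f$.
\begin{enumerate}
\item[(a)] The pushout of $f$ and the inclusion $X\ito H$ is $Y+C^f$, where an
edge of $C^f$ is attached to $f(v)$ wherever it was attached to a node
$v\in X$. The morphism from $Y$ is the inclusion. The morphism $\hat f$ from
$H$ is $f$ on $X$, the identity on $C^f$, and undefined on $C\setminus C^f$.
\item[(b)] A pushout complement $X+C$ of $f$ and $m'\colon Y\ito G$ is minimal
if and only if $C^f=C$. Up to isomorphism there are finitely many minimal
pushout complements, and they are computable.
\end{enumerate}
\end{lemma}

\paragraph{GTS}
In a graph transformation system (GTS) a rule is a morphism $r\colon L\pto R$.
It rewrites a graph $H$ at a \emph{match} $m\colon L\ito H$ to the pushout of
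$r$ and $m$. In the notation above, it rewrites $L+C$ to $R+C^r$.

\section{Graph Transformations with Universally Quantified Rules}
We begin with a rule from the model of the Dining Philosophers in \cite{DS14}.

\begin{example}\label{ex:release}
Nodes are philosophers, and a unary edge $E$ or $T$ says that a philosopher is
eating or thinking. A binary edge is a free fork ($F$) or a fork owned by its
target ($\mathit{OF}$). When a philosopher $x$ stops eating, the fixed part of
the rule replaces the $E$-edge at $x$ by a $T$-edge. The pattern consists of a
further node $y$ and an $\mathit{OF}$-edge from $y$ to $x$, which it replaces
by an $F$-edge. The rule applies only if the fixed part and some number of
copies of the pattern match all edges at $x$.
\end{example}

\begin{definition}[Universally quantified rules]\label{def:rule}
A \emph{universally quantified rule} $\rho=(r,U)$ consists of a morphism
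$r\colon L\pto R$ and a finite set $U$ of \emph{quantifications}
$u=(p_u\colon L\ito L_u,\ q_u\colon L_u\pto R_u)$. For each $x\in L$, the
element $q_u(p_u(x))$ must be defined and have $p_u(x)$ as its only preimage
under $q_u$. A node $v\in L$ is \emph{quantified} if, for some $u\in U$, the
node $p_u(v)$ is incident to an edge outside $p_u(L)$. Each $u$ must give rise
to at least one quantified node. A \emph{UGTS} is a finite set of such rules.
\end{definition}

After renaming, the condition on $q_u$ says that $L_u=L+A_u$ and $R_u=L+B_u$,
that $q_u$ is the identity on $L$, and that $q_u$ maps $A_u$ into $B_u$ where
it is defined. Both $r$ and $q_u$ may delete, create and merge elements.

\begin{definition}[Instantiation]\label{def:instantiation}
Each sequence $u_1,\dots,u_n$ in $U$ generates an \emph{instantiation}
$(\pi\colon L\ito\oL,\ \gamma\colon\oL\pto\oR)$ of \emph{length} $n$. The empty
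sequence generates $(\mathit{id}_L,r)$. To extend $(\pi,\gamma)$ by $u$, form
the pushout $\oL_u$ of $\pi$ and $p_u$, and the pushout $\oR_u$ of
$\gamma\circ\pi$ and $q_u\circ p_u$. The new instantiation consists of the
composite $L\ito\oL\ito\oL_u$ and the mediating morphism $\oL_u\pto\oR_u$
induced by $\oL\pto\oR\ito\oR_u$ and $L_u\pto R_u\pto\oR_u$.
\end{definition}

Each step of this recursion adds one block to either side of the rule, and the
block does not depend on the earlier steps.

\begin{lemma}\label{lem:blocks}
Let $(A_i,B_i,q_i)$, $1\le i\le n$, be disjoint copies of
$(A_{u_i},B_{u_i},q_{u_i})$. Up to isomorphism, the instantiation generated by
$u_1,\dots,u_n$ consists of the inclusion of $L$ and
\[
  \gamma\colon\ L+A_1+\dots+A_n\ \pto\ R+B_1^r+\dots+B_n^r .
\]
The edges of the $i$-th blocks are attached as in $L+A_i$ and $R+B_i^r$. On $L$
the morphism $\gamma$ is $r$. It sends $a\in A_i$ to $q_i(a)$ if this is
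defined and lies in $B_i^r$, and is undefined on $a$ otherwise.
\end{lemma}

For $I\subseteq\{1,\dots,n\}$ let $\oL_I$ and $\oR_I$ be the subgraphs of $\oL$
and $\oR$ obtained by omitting the blocks with index outside $I$. By
Lemma~\ref{lem:blocks}, applied to the subsequence $(u_i)_{i\in I}$, the
restriction $\gamma_I\colon\oL_I\pto\oR_I$ of $\gamma$ is an instantiation of
length $|I|$. Since $\gamma$ maps $A_i$ into $B_i^r$, we also have
\begin{equation}\label{eq:blocks}
  \gamma^{-1}(\oR_I)\subseteq\oL_I .
\end{equation}

\begin{definition}[Rule application]\label{def:application}
Let $\gamma\colon\oL\pto\oR$ be an instantiation of a rule $\rho$ of the UGTS,
and view a match of $\oL$ as an inclusion into $H=\oL+C$. The match satisfies
the \emph{application condition} if no edge of $C$ is incident to a quantified
node of $\rho$. In this case we write $H\Rightarrow H'$, where
$H'=\oR+C^\gamma$ is the pushout of $\gamma$ and the match.
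\end{definition}

The quantified nodes lie in $L$ and are the same for all instantiations of
$\rho$.

\section{The Procedure for Coverability in UGTS}\label{sec:procedure}
We now fix a UGTS and recall the backward search. In sets of graphs we do not
distinguish isomorphic members.

\begin{definition}[Subgraph ordering]
We write $G\sqsubseteq H$ if $G$ is isomorphic to a subgraph of $H$. The
\emph{upward closure} $\up\cS$ of a set $\cS$ of graphs consists of all $H$
with $G\sqsubseteq H$ for some $G\in\cS$. A \emph{subgraph morphism} is a
partial, injective and surjective morphism. Up to isomorphism, it is the
partial identity from a graph onto one of its subgraphs.
\end{definition}

For $k\in\mathbb{N}$ let $\Gk$ be the class of graphs with no undirected path
longer than $k$, and let $\mathcal{G}_\infty$ be the class of all graphs. These
classes are decidable and closed under subgraphs. We put
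\[
  \Pred_k(\cS)=\{H\in\Gk \mid H\Rightarrow H' \text{ for some } H'\in\cS\}.
\]
An \emph{effective $\Gk$-pred-basis} is a computable function that assigns to
each graph $G$ a finite set with upward closure $\up\Pred_k(\up\{G\})$.

\begin{definition}[Coverability]
A set $\cF$ of graphs is \emph{coverable from $H$ within $\Gk$} if there is a
sequence $H=H_0\Rightarrow\dots\Rightarrow H_n$ of graphs in $\Gk$ with
$n\ge0$ and $H_n\in\up\cF$. This is called \emph{restricted} coverability for
finite $k$ and \emph{general} coverability for $k=\infty$.
\end{definition}

For termination we use the same theorem as \cite{DS14}. It is due to Ding
\cite{Ding92}; for labelled hypergraphs see
\cite[Section~4.2, Proposition~3]{KS14}.

\begin{theorem}\label{thm:ding}
For finite $k$, every infinite sequence $H_1,H_2,\dots$ in $\Gk$ has indices
$i<j$ with $H_i\sqsubseteq H_j$.
\end{theorem}

The next two procedures are Procedures~1 and~2 of \cite{DS14}. We use the bound
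$|G|$ on the length of instantiations given there, and collect the results for
all rules in one set. Other bounds are discussed in
Section~\ref{sec:optimizations}.

\begin{procedure}[Backward Step]\label{proc:step}
\mbox{}\\
\textit{Input:} A graph $G$ and $k\in\mathbb{N}\cup\{\infty\}$.

\noindent\textit{Procedure:} For every rule $\rho$ enumerate, up to
isomorphism,
\begin{enumerate}
\item the instantiations $\gamma\colon\oL\pto\oR$ of $\rho$ of length at most
$|G|$,
\item the subgraph morphisms $\mu\colon\oR\pto R'$,
\item the morphisms $m'\colon R'\ito G$, and
\item the minimal pushout complements $m\colon\oL\ito H$ of $\mu\circ\gamma$
and $m'$. Keep $H$ if it lies in $\Gk$ and $m$ satisfies the application
condition.
\end{enumerate}
\textit{Result:} The set $\pb_k(G)$ of graphs kept.
\end{procedure}

\begin{procedure}[Backward Search]\label{proc:search}
\mbox{}\\
\textit{Input:} A finite set $\cF$ of final graphs and
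$k\in\mathbb{N}\cup\{\infty\}$.

\noindent\textit{Procedure:} Put $\cW_0=\cF$. Let $\cW_{i+1}$ consist of the
$\sqsubseteq$-minimal members of $\cW_i\cup\bigcup_{G\in\cW_i}\pb_k(G)$. Stop
when $\cW_{i+1}=\cW_i$.

\noindent\textit{Result:} The last working set $\cW$.
\end{procedure}

The backward step is sound and complete. Both lemmas hold for all
$k\in\mathbb{N}\cup\{\infty\}$.

\begin{lemma}\label{lem:sound}
The set $\pb_k(G)$ is finite, computable from $G$, and contained in
$\Pred_k(\up\{G\})$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Every $H\in\Pred_k(\up\{G\})$ has a subgraph in $\pb_k(G)$.
\end{lemma}

The subgraph in Lemma~\ref{lem:complete} is $\oL_I\cup\hat\gamma^{-1}(G)$,
where $\gamma$ is the instantiation applied to $H$ and $I$ indexes the blocks
of $\oR$ that meet $G$.

\begin{example}
Apply the rule of Example~\ref{ex:release} to a philosopher $x$ with
neighbours $y_1,\dots,y_{100}$, of whom $y_1$ is eating. Let $G$ be the
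subgraph of the result formed by $x$ with its $T$-edge, $y_1$ with its
$E$-edge, and the free fork between them. Then $I=\{1\}$, and
$\oL_I\cup\hat\gamma^{-1}(G)$ consists of two eating philosophers and one
owned fork.
\end{example}

We can now prove the main result, which is Proposition~2 of \cite{DS14}.

\begin{proposition}\label{prop:main}
For every UGTS and every $k\in\mathbb{N}$, the function $\pb_k$ is an effective
$\Gk$-pred-basis. Procedure~\ref{proc:search} terminates, and $\up\cW$ contains
every graph from which $\cF$ is coverable within $\Gk$. More precisely,
$\up\cW$ is the least upward-closed set $\cS$ with $\cF\subseteq\cS$ and
$\Pred_k(\cS)\subseteq\cS$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:complete} give the first claim. As
$\sqsubseteq$ is decidable, the working sets are computable. Minimization does
not change upward closures, so
\begin{equation}\label{eq:iteration}
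  \up\cW_{i+1}=\up\cW_i\ \cup\ \up\Pred_k(\up\cW_i).
\end{equation}

Suppose that the search never stops. For $i\ge1$ the set $\cW_i$ consists of
the minimal members of $\up\cW_i$, so $\up\cW_{i+1}\ne\up\cW_i$. By
\eqref{eq:iteration} we can choose
$H_i\in\Pred_k(\up\cW_i)\setminus\up\cW_i$. These graphs lie in $\Gk$. For
$i<j$ the set $\up\cW_j$ contains $H_i$ but not $H_j$, so
$H_i\not\sqsubseteq H_j$. This contradicts Theorem~\ref{thm:ding}.

When the search stops, \eqref{eq:iteration} shows that $\up\cW$ contains $\cF$
and is closed under $\Pred_k$. Going backwards along a sequence of steps in
$\Gk$ that ends in $\up\cF$, we find all its graphs in $\up\cW$. Finally, by
\eqref{eq:iteration} and induction, any $\cS$ as in the statement contains
every $\up\cW_i$. \qed
\end{proof}

\begin{remark}
The restriction to computations within $\Gk$ is stated in \cite{DS14} in the
discussion preceding Procedure~1, and is implicit in its Proposition~2. It
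cannot be dropped. Let $S$ and $T$ be graphs consisting of one nullary edge
each, with different labels, and let $P$ be a path of $k+1$ binary edges. Take
two ordinary rules, replacing $S$ by $P$ and $P$ by $T$, and let $\cF=\{T\}$.
The second rule applies to no graph of $\Gk$ and the first creates no $T$, so
$\cW=\{T\}$. Yet $S\in\Gk$ and $S\Rightarrow P\Rightarrow T$.
\end{remark}

\subsection*{The Variant Without Path Bound}
Finiteness of $k$ was needed only for termination. We therefore also obtain
Proposition~3 of \cite{DS14}.

\begin{proposition}\label{prop:unbounded}
For every UGTS the function $\pb_\infty$ is an effective
$\mathcal{G}_\infty$-pred-basis. For $k=\infty$, every graph from which $\cF$
is coverable lies in some $\up\cW_i$. If Procedure~\ref{proc:search}
terminates, all these graphs lie in $\up\cW$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:sound} and~\ref{lem:complete} again give the first claim and
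\eqref{eq:iteration}. By induction, $\up\cW_i$ contains every graph that
reaches $\up\cF$ in at most $i$ steps. Once $\cW_{i+1}=\cW_i$, further rounds
would change nothing. \qed
\end{proof}

\section{Optimizations}\label{sec:optimizations}
The results of \cite{DS14} on the length of instantiations follow from the same
proofs.

\subsubsection*{Longer Instantiations}
The proof of Lemma~\ref{lem:sound} shows that an instantiation of any length
yields only members of $\Pred_k(\up\{G\})$. By Lemma~\ref{lem:complete}, each
of them has a subgraph obtained from an instantiation of length at most $|G|$.
This is Proposition~1 of \cite{DS14}, which thus becomes a consequence of
correctness. In particular, our propositions hold for every larger computable
bound.

\subsubsection*{Smaller Bounds}
The proof of Lemma~\ref{lem:complete} uses the bound only to estimate the
number of blocks $B_i^r$ that meet $G$. If all $B_u^r$ of a rule are empty, the
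bound $0$ suffices for that rule. If, for all $u$, every edge of $B_u^r$ is
incident to a node of $B_u^r$, then each block that meets $G$ contains a node
of $G$, and the bound $|V_G|$ suffices. These are the two improved bounds in
Section~5 of \cite{DS14}.

\section{Conclusions and Related Work}
We have derived the correctness of the backward search for UGTS from the
explicit form of a pushout along an inclusion. The model, the procedures and
the results are due to Delzanno and St\"uckrath \cite{DS14}; our contribution
is the proof.

To bound the length of instantiations, the proof in \cite{DS14} shows that
instantiation steps can be permuted, that consecutive instantiations are linked
by commuting subgraph morphisms, and that pushout complements can be
transferred along these morphisms. From K\"onig and St\"uckrath \cite{KS14} it
takes soundness for ordinary rules, as well as the preservation and closure
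properties of subgraph morphisms under pushouts. From Joshi and K\"onig
\cite{JK08} it takes the finiteness of minimal pushout complements. We use none
of these results. The first three are unnecessary because we never compare two
backward steps, and short direct arguments take the place of the others.

Several of our ingredients have earlier counterparts. Counting the copies of a
pattern that meet $G$ is already the idea behind Proposition~1 of \cite{DS14}.
For a rule without quantifications, our restriction of a rewriting step is a
concrete form of the pushout closure of \cite{KS14}.
Lemma~\ref{lem:pushout}(a) is standard, and part~(b) is an easy special case of
the constructions in \cite{JK08,HJKS10}. Lemma~\ref{lem:blocks} spells out an
amalgamation of rules in the sense of \cite{BFH87}.

Backward search over a well-quasi-order goes back to \cite{ACJT96,FS01}, and
the proof of Proposition~\ref{prop:main} from the two lemmas is the usual one.
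Taking upward closures in the presence of universal guards is monotonic
abstraction \cite{ADR09}. The principle that a small part of a successor is
already produced by a small part of its predecessor also underlies view
abstraction \cite{AHH13}. Coverability for ordinary rules on graphs of bounded
path length was studied in \cite{BDKSS12}, and later work on resilience
\cite{OW21} takes its predecessor computation from \cite{KS14}. St\"uckrath's
thesis \cite{St16} is devoted to the same line of research. We were not able to
consult it, so our comparison is with \cite{DS14}, the only proof of the result
that we have seen.

\appendix

\section{Properties of Pushouts}\label{app:pushouts}

\begin{proof}[of Lemma~\ref{lem:pushout}]
(a) The construction in Section~\ref{sec:preliminaries} produces three kinds of
classes: $\{y\}\cup f^{-1}(y)$ for $y\in Y$, the singletons of
$X\setminus\dom f$, and the singletons of $C$. It discards those of the second
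kind, and then the edges of $C$ incident to one of them. This leaves $Y+C^f$
with the stated morphisms.

(b) By (a), $H=X+C$ is a pushout complement exactly if $m'$ extends to an
isomorphism from $Y+C^f$ to $G$. In that case
\[
  |H|=|X|+|G|-|Y|+|C\setminus C^f| .
\]
If $C^f=C$, then $H$ has the least possible size and is minimal. Otherwise,
deleting the edges $C\setminus C^f$ gives a smaller pushout complement. Hence,
viewing $m'$ as an inclusion, we obtain the minimal complements by taking
$C=G\setminus Y$ and replacing each attachment of an edge of $C$ to a node
$y\in Y$ by an attachment to some node of $f^{-1}(y)$. There are finitely many
ways to do this, possibly none, and they can be listed. \qed
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:blocks}]
The claim holds for $n=0$. Let $(\pi,\gamma)$ have the stated form for
$u_1,\dots,u_{n-1}$, and apply Lemma~\ref{lem:pushout}(a) to the two pushouts
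of Definition~\ref{def:instantiation}. Since $\pi$ is total, the first is
$\oL+A_n$. Since $\gamma\circ\pi$ is $r$ followed by the inclusion
$R\ito\oR$, the second is $\oR+B_n^r$. The morphism from $L+B_n$ into the
latter is the identity on $B_n^r$ and undefined on $B_n\setminus B_n^r$. The
mediating morphism equals $\gamma$ on $\oL$, and on $A_n$ it equals $q_n$
followed by the morphism just described. As $q_n$ maps $A_n$ into $B_n$, this
is the stated map. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sound}]
Steps~1--3 of Procedure~\ref{proc:step} range over finite computable sets, and
so does Step~4 by Lemma~\ref{lem:pushout}(b). The two tests in Step~4 are
decidable.

Let $H=\oL+C$ be kept, where $\mu$ is the partial identity onto a subgraph $R'$
of $\oR$. Then $H\in\Gk$, and the application condition gives
$H\Rightarrow\oR+C^\gamma$. By Lemma~\ref{lem:pushout}(a), $G$ is isomorphic to
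$R'+C^{\mu\circ\gamma}$. Since $\mu\circ\gamma$ is a restriction of $\gamma$,
we have $C^{\mu\circ\gamma}\subseteq C^\gamma$, and the edges of this set are
attached in the same way in both graphs. Thus $G\sqsubseteq\oR+C^\gamma$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:complete}]
Let $H=\oL+C\in\Gk$ be rewritten to $H'=\oR+C^\gamma$ by an instantiation
$\gamma$ as in Lemma~\ref{lem:blocks}, and let $G$ be a subgraph of $H'$. Put
\[
  I=\{i\mid G\cap B_i^r\ne\emptyset\},\qquad
  R'=G\cap\oR,\qquad
  D=G\cap C^\gamma .
\]
Then $G=R'+D$ and $R'\subseteq\oR_I$. The blocks are disjoint, so $|I|\le|G|$.
Hence Steps~1--3 of Procedure~\ref{proc:step} reach the instantiation
$\gamma_I$, the partial identity $\mu$ from $\oR_I$ onto $R'$, and the
inclusion $m'\colon R'\ito G$.

Let $\hat\gamma\colon H\pto H'$ be the morphism of Lemma~\ref{lem:pushout}(a).
We have $\hat\gamma^{-1}(G)=\gamma^{-1}(R')\cup D$, and
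$\gamma^{-1}(R')\subseteq\oL_I$ by \eqref{eq:blocks}. Therefore
\[
  H_0:=\oL_I\cup\hat\gamma^{-1}(G)=\oL_I+D .
\]
As a union of two subgraphs, $H_0$ is a subgraph of $H$, and so it lies in
$\Gk$. The inclusion $\oL_I\ito H_0$ satisfies the application condition
because $D\subseteq C$.

It remains to see that Step~4 finds $H_0$. The morphism $f=\mu\circ\gamma_I$ is
the restriction of $\gamma$ to $\gamma^{-1}(R')$. Since
$\gamma^{-1}(R')\cup D$ is a subgraph of $H$, every node of $\oL_I$ incident to
an edge of $D$ lies in $\gamma^{-1}(R')=\dom f$. Thus $D^f=D$. By
Lemma~\ref{lem:pushout}(a), the pushout of $f$ and $\oL_I\ito H_0$ is $R'+D$
with its edges attached as in $H'$, which is $G$. So $H_0$ is a pushout
complement of $f$ and $m'$, and it is minimal by Lemma~\ref{lem:pushout}(b).
Hence $H_0\in\pb_k(G)$. \qed
\end{proof}

\end{document}
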